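# Causal Velocity and the Mass Between Two Causal Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Xi, Dance, Orbanz and Bloem-Reddy (2025) showed that a bivariate distribution comes from a structural causal model (SCM) with a given causal velocity exactly when its score functions satisfy a first-order identity. Their proof invokes the representation and uniqueness theorem for the continuity equation. We prove both implications at once by differentiating the conditional probability that lies between two causal curves. The argument uses Leibniz's rule on a bounded interval. It needs no Jacobian, no Lipschitz bound and no condition at infinity. It does use continuity of the conditional score, and we show that without this the "only if" claim for SCMs, that every such model satisfies the identity at every point, is false. We also give a short proof of the accompanying consistency theorem.

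## 1. Introduction

Functional causal discovery asks whether an observed distribution could have been produced by a restricted class of mechanisms. A useful criterion should leave the noise distribution unspecified. Xi et al. (2025) found one that applies to general bijective mechanisms. They describe a mechanism by its *causal velocity* $v(y,x)$, the slope of the counterfactual curve through $(x,y)$. Their main result (Theorem 4.1) says that $P_{X,Y}$ has an SCM with velocity $v$ if and only if

$$
s_x(x,y)=-\partial_y v(y,x)-v(y,x)\,s_y(x,y)+s_x(x), \tag{1}
$$

where the $s$ are the joint and marginal score functions.

The original proof recognizes (1) as a continuity equation. It then quotes the theorem that the solutions of that equation are precisely the densities transported by the flow of $v$ (Santambrogio, 2015, Thm. 4.4), and this theorem does nearly all the work. The most elementary treatment we know is that of Chen, Sun and Du (2026), who identify the velocity with a derivative of conditional quantiles. Their equivalence carries an additional boundary condition, namely $v(y,x)p(y\mid x)\to0$ as $y\to\pm\infty$.

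**Contributions.** We work between two causal curves, so that the tails never enter. The noise is independent of the cause exactly when the mass between any two curves is constant in $x$. The derivative of that mass is the difference of two values of a single function $J(x,\cdot)$, and (1) says exactly that $\partial_yJ=0$. This computation is classical in fluid mechanics (Section 5). Our point is that it proves the whole theorem by itself.

We also determine what remains true for discontinuous scores, and we remove the empirical process theory from the proof of the consistency theorem (Xi et al., 2025, Thm. 5.1).

**Outline.** Section 2 fixes definitions, and Section 3 proves the main theorem. Section 4 treats consistency and Section 5 discusses related work. The appendix contains the remaining proofs, none of which is used for Theorem 1.

## 2. Background

### 2.1 Mechanisms and Velocities

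A *mechanism* is a family of bijections $f_x:\mathbb R\to\mathbb R$, $x\in\mathbb R$, with $f_{x_0}=\mathrm{id}$ for some $x_0$. Its flow $\varphi_{x,x'}(y)=f_{x'}(f_x^{-1}(y))$ is required to be continuous in $(x,x',y)$ and differentiable in $x'$ at $x'=x$. That derivative is the mechanism's velocity $v(y,x)$. A *causal velocity* is the velocity of some mechanism. This is the setting of Xi et al. (2025); Appendix A.1 matches the hypotheses in detail.

Since $f_{x'}(e)=\varphi_{x,x'}(f_x(e))$, each *causal curve* $x\mapsto f_x(e)$ satisfies

$$
\frac{d}{dx}f_x(e)=v(f_x(e),x). \tag{2}
$$

Each $f_x$ is increasing. Indeed, for $a<b$ the gap $f_x(b)-f_x(a)$ is continuous in $x$, never zero, and positive at $x_0$.

An SCM sets $Y=f_X(\epsilon)$ with $\epsilon$ independent of $X$. As $f_x$ is invertible, a mechanism *represents* $P_{X,Y}$ for some noise law if and only if the residual $\epsilon=f_X^{-1}(Y)$ is independent of $X$ under $P_{X,Y}$.

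### 2.2 Score Functions

Throughout, $p(x,y)>0$ on $\mathbb R^2$, and $\log p(x,y)$ and $\log p(x)$ are differentiable. Their derivatives are the joint scores $s_x(x,y),s_y(x,y)$ and the marginal score $s_x(x)$. Write $q(x,y)=p(y\mid x)$, and let

$$
R(x,y)=s_x(x,y)-s_x(x)+v(y,x)s_y(x,y)+\partial_yv(y,x).
$$

Then (1) reads $R=0$, and $qR=\partial_xq+\partial_y(vq)$ by the product rule. When we say that (1) holds at a point, we include the existence of $\partial_yv$ there.

In introducing their theorem, Xi et al. (2025, Sec. 4) describe their assumption as differentiability of the score functions. We use only the following consequence of it.

**(C)** The conditional score $s_x(x,y)-s_x(x)$ is continuous. Equivalently, $\partial_xq$ is continuous.

Section 3.2 drops (C).

## 3. Score Functions and the Mass Between Causal Curves

Fix a mechanism $f$ with velocity $v$, and let $\epsilon=f_X^{-1}(Y)$. We do not assume that $f$ represents $P_{X,Y}$. Put

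$$
A(x,y)=\int_0^y q(x,t)\,dt .
$$

For $a<b$, the mass between the causal curves labelled $a$ and $b$ is

$$
M_{a,b}(x):=A(x,f_x(b))-A(x,f_x(a))=P(a<\epsilon\le b\mid X=x).
$$

Intervals determine a distribution, so $\epsilon$ is independent of $X$ exactly when every $M_{a,b}$ is $P_X$-almost everywhere constant. Since $M_{a,b}$ is continuous and $p(x)>0$,

$$
f\text{ represents }P_{X,Y}\iff M_{a,b}\text{ is constant for all }a<b. \tag{3}
$$

The theorem follows by differentiating $M_{a,b}$.

**Theorem 1** (Xi et al., 2025, Thm. 4.1). *Assume (C), and let $v$ be a causal velocity. Then (1) holds for all $(x,y)\in\mathbb R^2$ if and only if $P_{X,Y}$ is the law of an SCM with velocity $v$ and cause density $p(x)$. In that case, every mechanism with velocity $v$ represents $P_{X,Y}$.*

*Proof.* Let $f$ be any mechanism with velocity $v$. By (C) and Leibniz's rule, $A$ is $C^1$, with $\partial_yA=q$ and $\partial_xA=\int_0^y\partial_xq(x,t)\,dt$. Define

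$$
J(x,y)=\int_0^y\partial_xq(x,t)\,dt+v(y,x)\,q(x,y).
$$

The chain rule and (2) give

$$
M_{a,b}'(x)=J(x,f_x(b))-J(x,f_x(a)). \tag{4}
$$

Each $f_x$ is onto. So by (3) and (4), $f$ represents $P_{X,Y}$ if and only if $J(x,\cdot)$ is constant for every $x$, that is, if and only if $\partial_yJ=0$ everywhere.

The integral in $J$ and the positive function $q$ are differentiable in $y$. Hence $\partial_yJ$ exists exactly where $\partial_yv$ does, and there

$$
\partial_yJ=\partial_xq+\partial_y(vq)=qR. \tag{5}
$$

Since $q>0$, the condition $\partial_yJ=0$ is (1). ∎

The proof also gives uniqueness. Let $F_x$ be the conditional distribution function of $Y$. Letting $a\to-\infty$ in (3) shows that $F_x\circ f_x$ does not depend on $x$, so $\varphi_{x,x'}=F_{x'}^{-1}\circ F_x$. Thus at most one causal velocity satisfies (1).

### 3.1 Velocity Fields Without a Given Flow

In practice one writes down a field $v$ first. Xi et al. obtain its mechanism from the existence and uniqueness theorem for ordinary differential equations, using a Lipschitz condition and linear growth. For continuous fields we can avoid this step too, because (1) constructs the mechanism.

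**Proposition 2.** *Assume (C). Let $v$ be continuous, with $|v(y,x)|\le g(x)(1+|y|)$ for a locally integrable $g$. If (1) holds everywhere, then $v$ is a causal velocity. Consequently, the equivalence in Theorem 1 holds for every such field.*

### 3.2 Discontinuous Scores

The displayed statement of Theorem 4.1 in Xi et al. (2025) mentions only differentiable log densities. Read literally, this allows (C) to fail. On that reading, one implication remains true, while the other can fail on a null set.

**Proposition 3.** *Do not assume (C). Let $v$ be a causal velocity that is differentiable in $y$. Suppose it is locally Lipschitz in $y$, in the sense that for each compact interval $K$ there is a locally integrable $\lambda_K$ with $|\partial_yv(y,x)|\le\lambda_K(x)$ for $y\in K$.*

1. *If (1) holds everywhere, then $P_{X,Y}$ has an SCM with velocity $v$.*
2. *If $P_{X,Y}$ has an SCM with velocity $v$, then (1) holds almost everywhere, and at every point where $\partial_yv$ is continuous.*
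3. *"Almost everywhere" cannot be replaced by "everywhere", even when $v$ is continuous, bounded, smooth in $y$ and uniformly Lipschitz in $y$.*

The pointwise theorem therefore needs a continuity hypothesis such as (C). Parts 1 and 2 follow from the classical Liouville computation. We include them to cover the literal reading, and claim no simplification for them.

## 4. Consistency of the Goodness-of-Fit Statistic

Xi et al. fit a velocity using the loss $\mathbf L(v)=\mathbb E[R(X,Y)^2]$. Given i.i.d. data, they estimate it by

$$
\hat{\mathbf L}_n(v)=\frac1n\sum_{i=1}^n\hat R(X_i,Y_i)^2 ,
$$

where $\hat R$ is $R$ with the three scores replaced by estimators. The estimators may depend on the same data. The original analysis handles this dependence with Rademacher averages over products of reproducing kernel Hilbert spaces (RKHSs). However, for a bounded kernel, convergence in RKHS norm implies uniform convergence, and a uniform bound is unaffected by reuse of the data.

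**Theorem 4** (Xi et al., 2025, Thm. 5.1). *Let $v\in C_b^1(\mathbb R^2,\mathbb R)$. Suppose that each of the three scores lies in an RKHS with kernel bounded by $B$, and is estimated with error $O_p(n^{-1/\alpha})$ in the norm of that space, for some $\alpha>0$. Then*

$$
\hat{\mathbf L}_n(v)-\mathbf L(v)=O_p\big(n^{-1/\max\{\alpha,2\}}\big).
$$

The proof in Appendix A.4 does not need the original assumption that the estimators have bounded norm. It also gives the rate $O_p(n^{-2/\alpha})$ when $\mathbf L(v)=0$.

## 5. Related Work

**Conservation of Mass.** Equations (4) and (5) are the one-dimensional Reynolds transport theorem. The function $H$ in the proof of Proposition 2 is the Lagrangian mass coordinate of gas dynamics (Courant and Friedrichs, 1948). Gusev (2016) constructs flows from its level sets for weak solutions with bounded, nearly incompressible fields. Amsaad and Tudorascu (2014) relate flows to quantile functions for curves of probability measures on the line. We borrow the mass-balance and level-set ideas from this literature.

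**Conditional Quantiles.** The identification of monotone mechanisms by conditional quantiles appears in Matzkin (2003) and, for counterfactuals, in Nasr-Esfahany et al. (2023). Jankowiak and Obermeyer (2018) connect the formula $v=-\partial_xF_x/q$ to the continuity equation.

The closest work is Chen et al. (2026, Sec. 3.1), who assume continuously differentiable densities. They show that this field is the causal velocity, and characterize it by (1) together with $vq\to0$ at infinity. That limit can fail for a valid SCM. An example is $Y=X+\epsilon$ with a smooth positive noise density that does not tend to zero. The proof of Theorem 1 covers this case. It also dispenses with quantile functions, with the identification of the mechanism, and with differentiating an integral over a half-line.

**Change of Variables.** Xi et al. (2025, App. A.2) give a second derivation of (1) from an SCM, following the density along a single curve. Such arguments need differentiability of the flow in its initial condition, and Liouville's formula for the Jacobian. We take that route only in Proposition 3. With two curves, the mechanism is never differentiated in its noise argument.

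## Appendix A. Proofs

### A.1 Regularity Conditions

Our definition of a mechanism is conditions 2(a)–(d) of Xi et al. (2025, App. B.1), except that $x_0$ need not be unique. Theorem 1 applies to every mechanism with velocity $v$, so it includes those with a unique $x_0$. Their Lipschitz and growth conditions 3(a)–(b) are used to obtain a global flow satisfying (2). Theorem 1 assumes only that such a flow exists.

One could instead require (2) only in integral form, with $v$ continuous in $y$. The curves and $M_{a,b}$ are then locally absolutely continuous. For almost every $x$, equation (4) holds for all rational $a<b$. Since $f_x(\mathbb Q)$ is dense and $J(x,\cdot)$ is continuous, the same proof shows that $f$ represents $P_{X,Y}$ if and only if (1) holds for almost every $x$ and all $y$. No more can be said in this setting, because the integral equation is unchanged by altering $v$ on a null set of $x$.

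### A.2 Proof of Proposition 2

Equation (5) does not involve a mechanism. With (1), it gives $J(x,y)=J(x,0)=v(0,x)q(x,0)$, which is continuous in $x$. Hence

$$
H(x,y)=A(x,y)-\int_0^xJ(t,0)\,dt
$$

is $C^1$, with $\partial_yH=q>0$ and $\partial_xH=-vq$.

Fix $x$ and put $D(y)=H(x,y)-H(0,y)=-\int_0^x v(y,t)q(t,y)\,dt$. By the growth bound and Tonelli's theorem,

$$
\int_{\mathbb R}\frac{|D(y)|}{1+|y|}\,dy\le\Big|\int_0^xg(t)\,dt\Big|<\infty .
$$

Because $q(x,\cdot)$ and $q(0,\cdot)$ are integrable, $D$ has finite limits at $\pm\infty$. The display forces both limits to be zero. The continuous, strictly increasing functions $H(x,\cdot)$ and $H(0,\cdot)$ therefore have the same range.

It follows that $H(x,f_x(e))=H(0,e)$ defines bijections $f_x$ of $\mathbb R$, with $f_0=\mathrm{id}$. Their flow solves $H(x',\varphi_{x,x'}(y))=H(x,y)$. By the implicit function theorem it is $C^1$, and its velocity is $-\partial_xH/\partial_yH=v$.

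Conversely, the velocity of an SCM is a causal velocity by definition. So either side of the equivalence makes Theorem 1 applicable. ∎

### A.3 Proof of Proposition 3

We use the fundamental theorem of calculus in the following form (Rudin, 1987, Thm. 7.21): if $h$ is differentiable at every point of $[s,t]$ and $h'$ is integrable, then $h(t)-h(s)=\int_s^th'$.

**Parts 1 and 2.** For $e'\ne e$, differentiate the logarithm of the gap between two curves using (2), and integrate:

$$
\log\frac{f_x(e')-f_x(e)}{e'-e}=\int_{x_0}^x\frac{v(f_t(e'),t)-v(f_t(e),t)}{f_t(e')-f_t(e)}\,dt .
$$

For $|e'-e|\le1$, the integrand is bounded in absolute value by $\lambda_K(t)$ for a single compact interval $K$. This justifies the integration. Letting $e'\to e$, dominated convergence gives

$$
\partial_ef_x(e)=\exp\int_{x_0}^x\partial_yv(f_t(e),t)\,dt .
$$

Criterion (3) did not use (C). It says that $f$ represents $P_{X,Y}$ if and only if $A(x,f_x(e))-A(x_0,e)$ is constant in $e$ for each $x$. Differentiating in $e$ and taking logarithms, this is equivalent to

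$$
\log q(x,f_x(e))-\log q(x_0,e)=-\int_{x_0}^x\partial_yv(f_t(e),t)\,dt\qquad\text{for all }x,e. \tag{6}
$$

The left side is differentiable in $x$ everywhere. Its derivative is $R(x,f_x(e))-\partial_yv(f_x(e),x)$. If $R=0$ everywhere, this derivative is locally integrable and (6) follows. This proves part 1.

For part 2, let $f$ represent $P_{X,Y}$ and differentiate (6). For each $e$, we get $R(x,f_x(e))=0$ for almost every $x$, and at every $x$ where the integrand is continuous. The latter gives (1) at the continuity points of $\partial_yv$. The function $R$ is Borel and $X$ is independent of $\epsilon$, so Fubini's theorem gives $R(X,Y)=0$ almost surely. Since $p>0$, (1) holds almost everywhere.

**Part 3.** Take a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Define

$$
w(x,y)=xy\,\psi(y)\,\psi(x/y^2)\quad(y\neq0),\qquad w(x,0)=0 .
$$

This function vanishes unless $|x|\le y^2\le1$, and it is smooth away from the origin. With $t=x/y^2$ and $\chi(t)=\psi(t)+t\psi'(t)$, for $y\ne0$ we have

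$$
\partial_xw=y\psi(y)\chi(t),\qquad \partial_yw=x\big[\chi(y)\psi(t)-2\psi(y)\,t\psi'(t)\big].
$$

Thus $w=O(|y|^3)$, $\partial_xw=O(|y|)$ and $\partial_yw=O(y^2)$, uniformly in $x$. So $w$ is $C^1$, and $\partial_yw$ is differentiable everywhere, with value and gradient zero at the origin. Since $\partial_yt=-2t/y$, the same formulas show that $\partial_y(\partial_xw)$ and $\partial_y^2w$ are bounded.

Choose $c>0$ with $c|\partial_yw|\le\frac12$, and let $u(x,y)=y-x+cw(x,y)$. Then $f_x=u(x,\cdot)^{-1}$ is a $C^1$ mechanism, equal to the identity exactly when $x=0$. Its velocity is

$$
v=-\frac{\partial_xu}{\partial_yu}=\frac{1-c\,\partial_xw}{1+c\,\partial_yw}.
$$

This is continuous, bounded and uniformly Lipschitz in $y$. It is smooth in $y$ for each $x$, including $x=0$, where $v(y,0)=1-cy\psi(y)$.

Let $X$ and $\epsilon$ be independent standard normal variables, and set $Y=f_X(\epsilon)$. Then

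$$
\log q=-\tfrac12u^2+\log(1+c\,\partial_yw)-\tfrac12\log2\pi .
$$

This is differentiable on $\mathbb R^2$, with zero gradient at the origin. Therefore $R(0,0)=\partial_yv(0,0)=-c\ne0$. ∎

### A.4 Proof of Theorem 4

The reproducing property gives $\|h\|_\infty\le\sqrt B\,\|h\|_{\mathcal H}$ in each RKHS. Since $v$ and $\partial_yv$ are bounded, $R$ is bounded. The difference $\hat R-R$ is a combination of the three score errors with coefficients $1$, $-1$ and $v$. Hence

$$
\delta_n:=\|\hat R-R\|_\infty=O_p(n^{-1/\alpha}).
$$

Let $\mathbf L_n=\frac1n\sum_iR(X_i,Y_i)^2$. For every sample,

$$
|\hat{\mathbf L}_n(v)-\mathbf L(v)|\le\delta_n\big(2\|R\|_\infty+\delta_n\big)+|\mathbf L_n-\mathbf L(v)| .
$$

The first term is $O_p(n^{-1/\alpha})$, and the second is $O_p(n^{-1/2})$ by Chebyshev's inequality. This proves the theorem. If $\mathbf L(v)=0$, then almost surely $R(X_i,Y_i)=0$ for all $i$, so $\hat{\mathbf L}_n(v)\le\delta_n^2=O_p(n^{-2/\alpha})$. ∎
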